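\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bp}{\bs{p}}
\newcommand{\bk}{\bs{k}}
\newcommand{\br}{\bs{r}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bq}{\bs{q}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bA}{\bs{A}}
\newcommand{\bth}{\bs{\theta}}
\newcommand{\bmu}{\bs{\mu}}

\begin{document}

\title{Evacuation Times, Delay Exponents and the Long-Packet Broadcast Erasure Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask how fast the tail of packet delay can be made to decay in a controlled system with random arrivals. For light-tailed nondegenerate arrivals, and policies that can serve batches and use dummy packets, the best exponent common to all inputs is determined by minimal exponential moments of evacuation times. This gives a formula for the best common end-to-end exponent of store-and-forward networks. The main result concerns the memoryless broadcast erasure channel with feedback, with any number of users and any joint erasure law. For independent bounded arrival streams with smooth limiting log-moment generating functions and rates strictly below capacity, we determine the region of per-user delay exponents for long packets, up to its boundary. The region is expressed through the capacity regions of the channel under other erasure laws, and is explicit for up to three users. For constant-rate streams it is a multiuser form of Sahai's uncertainty-focusing bound.
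\end{abstract}

\section{Introduction}

This work concerns a slotted system with $n$ inputs, whose packets are processed under a policy chosen from a given class. Georgiadis, Paschos, Libman and Tassiulas \cite{GPLT} showed that stabilizability of such a system is decided by a static quantity, the minimal mean time needed to evacuate a large batch. They deduced that the stability and capacity regions of the multiuser broadcast erasure channel with feedback coincide, without computing either region. Stability, however, does not say how long packets wait. We study the best exponent $\theta$ for which the probability of a delay larger than $d$ can be kept below a constant times $e^{-\theta d}$, and we show that it is also decided by static quantities.

There are three results. Theorem \ref{thm:general} holds for any system whose policies can serve batches and use dummy packets, under light-tailed nondegenerate arrivals. It expresses the best exponent common to all inputs through the growth rate of $\inf_\pi\E[e^{\theta T^\pi}]$, where $T^\pi$ is the evacuation time. Theorem \ref{thm:network} evaluates this exponent for multihop store-and-forward networks with unreliable links and controlled Markov states, over all scheduling and routing policies. Theorem \ref{thm:main}, the main result, treats the broadcast erasure channel with feedback and any number of users. For independent bounded arrival streams that satisfy a smoothness condition, it gives an outer bound on the vector of per-user exponents. The bound holds for all codes and packet lengths, and each of its points is approached by zero-error codes as packets become long.

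For a single queue, tail exponents are given by the theory of effective bandwidths \cite{Chang,GW}. Lelarge \cite{Lelarge} obtained the tail exponent of the maximal dater of a monotone-separable network \cite{BF} from exponential moments of the time needed to clear a batch. His result is the closest precursor of Theorem \ref{thm:general}. It concerns one given policy with sample path monotonicity properties, whereas we optimize over a class of policies. The frame based policy that we use was proposed in \cite{GPLT} for a different purpose.

Optimal delay exponents were found by Stolyar and Ramanan \cite{SR} for several flows sharing one server, and by Stolyar \cite{St03} for networks of servers with fixed routes. For time-varying channels and switches, optimal exponents of queue \emph{sizes} are studied in \cite{St08,VL,SWZ}. Risk-sensitive control of buffer overflow is studied in \cite{ADS}. None of these works allows coding.

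On the information theoretic side, Sahai \cite{Sahai} proved the uncertainty-focusing bound on fixed-delay reliability with feedback, and showed that it is tight for the single-user erasure channel. With several users, feedback makes it useful to code across streams. The capacity region was found for two users in \cite{GT}, and for three users and some special cases in \cite{Wang,GGT}. Deadline outage for two users is considered in \cite{Ovaisi}. We know of no earlier determination of the delay exponents of this channel, even for two users. The classical capacity-achieving XOR algorithm, run on frames, does not attain them (Example \ref{ex:two}). Our construction treats block codes as black boxes, so it does not require the capacity region to be known. It borrows backpressure from \cite{TE}, a shift of the queue weights from \cite{HN}, the use of the minimax theorem against an unpredictable sequence from \cite{Blackwell}, and exponential weights from \cite{SS}.

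\subsection{Preliminaries}
Vectors are in bold type. Inequalities, ceilings and positive parts of vectors are taken coordinatewise. We write $|\bx|=\sum_i|x_i|$, $\|\bx\|$ for the Euclidean norm, $\bs e_i$ for the $i$th unit vector and $\bs 1$ for the all-ones vector. Logarithms are natural, except in the binary entropy function $h_2$. Relative entropy is denoted by $D(Q\|P)$. For sets of exponents we put $\sup\emptyset=0$ and $\inf\emptyset=\infty$.

\section{System Model and Admissible Policies}

We adopt the setting of \cite{GPLT}. Slot $t$ is the interval $[t,t+1)$. At time $t\ge1$, input $i$ receives $A_i(t)$ packets. The initial content $\bA(0)$ is an arbitrary fixed vector, and $\bA(t,u]=\sum_{\tau=t+1}^{u}\bA(\tau)$. The system may have internal queues. It has a finite set $\mathcal S$ of states, which describe operating conditions and do not include queue sizes. In each slot a policy chooses a control, using the history and possibly randomization, and the control has a random result. Packets of the same input are statistically identical. The arrival process is independent of all other sources of randomness.

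An \emph{evacuation policy} $\pi$ handles a batch $\bk$ that is present at time $0$, with no later arrivals. We denote by $T_s^\pi(\bk)$ the time of the last departure when the initial state is $s$, with $T_s^\pi(\bs 0)=0$.

\textbf{Features of Admissible Policies}
\begin{enumerate}
\renewcommand{\theenumi}{F\arabic{enumi}}
\item\label{F1} \emph{Batches.} A policy may operate as a succession of idle slots and evacuations. For each evacuation it selects any set of waiting packets and any evacuation policy, and it ignores all other packets. Given the history and the arrival sequence, the duration and final state have the same law as if that evacuation had started at time $0$ in the current state.
\item\label{F2} \emph{Dummy packets.} An evacuation policy may draw an arrival sequence from any law and run any policy on it. Its own packets stand for specified arrivals, and dummy packets stand for the others. Its packets then depart as those arrivals would, and the dummy packets are discarded when the last true packet departs.
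\end{enumerate}
Feature \ref{F1} is the batching property that the assumptions of \cite{GPLT} provide. Feature \ref{F2} is an added requirement. Dummy packets appear in \cite{GPLT} as a sufficient condition for monotonicity of evacuation times.

\textbf{Statistical Assumptions.} The first assumption is in force throughout. The other two are invoked where they are needed.
\begin{enumerate}
\renewcommand{\theenumi}{SA\arabic{enumi}}
\item\label{SA1} For every $\bp\in\mathbb R^n$ there is a finite number $\Lambda(\bp)$ such that
\[
\frac1m\log\E\big[e^{\bp\cdot\bA(t,t+m]}\,\big|\,\bA(1),\dots,\bA(t)\big]\to\Lambda(\bp)\qquad(m\to\infty),
\]
uniformly in $t\ge0$ and in the conditioning values.
\item\label{SA2} If $\bp\ge\bs0$, $\Lambda(\bp)>0$ and $\omega>1$, then $\Lambda(\omega\bp)>\omega\Lambda(\bp)$.
\item\label{SA3} The inputs are independent, so that $\Lambda(\bp)=\sum_i\Lambda_i(p_i)$. Also $A_i(t)\le A_{\max}$ for $t\ge1$, each $\Lambda_i$ is differentiable, and $\lambda_i=\Lambda_i'(0)>0$.
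\end{enumerate}
The function $\Lambda$ is convex, continuous and nondecreasing, and $\Lambda(\bs0)=0$. Assumptions \ref{SA1} and \ref{SA2} hold for i.i.d. arrival vectors with all exponential moments and $\Pr(\bA(1)=\bs0)>0$. Assumptions \ref{SA1} and \ref{SA3} hold for independent streams of positive rate, each of which is bounded and i.i.d., or a function of an irreducible finite Markov chain, or of constant rate.

\begin{defn}\label{def:exp}
Let $V_i(t)$ be the largest delay among the packets that arrive at input $i$ at time $t$, or $0$ if there are none. A vector $\bth>\bs0$ is \emph{achievable} if some policy has the following property. For every initial state and content there is a constant $C$ such that
\[
\Pr\big(V_i(t)>d\big)\le Ce^{-\theta_id}\qquad\text{for all }i,\ t\ge0,\ d\ge0 .
\]
The \emph{optimal common exponent} is $\theta^*=\sup\{\theta>0:\theta\bs1\text{ is achievable}\}$.
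\end{defn}

\section{Properties of the Risk-Sensitive Evacuation Time Function}

For $\theta>0$ define
\[
\bar T_\theta(\bk)=\frac1\theta\log\max_{s\in\mathcal S}\inf_\pi\E\big[e^{\theta T_s^\pi(\bk)}\big],\qquad
\bar\theta=\sup\{\theta>0:\bar T_\theta(\bs e_i)<\infty\text{ for all }i\}.
\]
Thus $\bar\theta$ is the best exponent that can be guaranteed to a packet that is alone in the system. Define also
\[
\mathcal W_\theta=\{\bw\ge\bs0:\ \bw\cdot\bk\le\bar T_\theta(\bk)\text{ for all }\bk\}.
\]

\begin{lem}\label{lem:sub}
The function $\bar T_\theta(\bk)$ is subadditive in $\bk$ and nondecreasing in $\bk$ and $\theta$. For $0<\theta<\bar\theta$ the set $\mathcal W_\theta$ is compact, and
\[
\hat T_\theta(\br):=\lim_{t\to\infty}\frac{\bar T_\theta(\lceil t\br\rceil)}{t}=\max_{\bw\in\mathcal W_\theta}\bw\cdot\br,\qquad\br\ge\bs0 .
\]
Moreover, for each $\delta>0$ there are a finite set $\mathcal W'\subseteq\mathcal W_\theta$ and a constant $C$ such that, for all $\bk$,
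\begin{equation}\label{eq:net}
\hat T_\theta(\bk)\le\bar T_\theta(\bk)\le C+\max_{\bw\in\mathcal W'}(\bw+\delta\bs1)\cdot\bk .
\end{equation}
\end{lem}
\begin{IEEEproof}
Subadditivity follows as in \cite{GPLT}: evacuate two batches in turn by \ref{F1}, and condition on the history at the end of the first. Monotonicity in $\bk$ follows from \ref{F2}, and monotonicity in $\theta$ from Jensen's inequality.

Let $\theta<\bar\theta$. The function $f(\br)=\bar T_\theta(\lceil\br\rceil)$ is finite, nondecreasing and subadditive. Since $f(t\br)\le\lceil t/t_0\rceil f(t_0\br)$, the limit $\hat T_\theta(\br)$ exists and equals $\inf_{t>0}f(t\br)/t$. It is nondecreasing, subadditive and positively homogeneous. We have $|f(\br)-f(\br')|\le(|\br-\br'|+n)\max_if(\bs e_i)$, so the convergence is uniform on $|\br|=1$. Hence, for some $C$,
\[
\hat T_\theta(\bk)\le\bar T_\theta(\bk)\le\hat T_\theta(\bk)+\delta|\bk|/2+C .
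\]
The function $\bx\mapsto\hat T_\theta(\bx^+)$ is sublinear and nondecreasing on $\mathbb R^n$. It is therefore the maximum of the linear functions $\bw\cdot\bx$ below it, and all such $\bw$ lie in $\mathcal W_\theta$. Conversely, every $\bw\in\mathcal W_\theta$ satisfies $\bw\cdot\br\le\hat T_\theta(\br)$. Finally, $\mathcal W_\theta$ is closed and bounded, and we take for $\mathcal W'$ a $\delta/2$-net of it in the maximum norm.
\end{IEEEproof}

For $0<\theta<\bar\theta$ we define the \emph{effective load}
\[
\rho(\theta)=\max_{\bw\in\mathcal W_\theta}\frac{\Lambda(\theta\bw)}{\theta}.
\]
It is nondecreasing, since both $\mathcal W_\theta$ and $\Lambda(\theta\bw)/\theta$ are nondecreasing in $\theta$. It plays the role that the normalized mean evacuation time $\hat T(\bs\lambda)$ plays in \cite{GPLT}.

\section{Delay Exponents - Necessity}

\begin{lem}\label{lem:nec}
If $0<\theta<\theta^*$, then $\theta<\bar\theta$ and $\rho(\theta)\le1$.
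\end{lem}
\begin{IEEEproof}
Let a policy $\pi$ achieve $\theta'\bs1$ with $\theta'>\theta$. Run $\pi$ with $\bA(0)=\bs e_i$ and with dummy packets for all later arrivals. This evacuates $\bs e_i$ with finite exponential moments of every order below $\theta'$. Hence $\bar\theta\ge\theta'$.

Now let $\bA(0)=\bs0$. Let $U_t$ be the last departure time of the packets arriving in $(0,t]$, or $0$ if there are none. For every initial state $s$,
\[
\E_s\big[e^{\theta U_t}\big]\le\sum_{\tau=1}^t\sum_{i=1}^n\E_s\big[e^{\theta(\tau+V_i(\tau))}\big]\le C'e^{\theta t},
\]
where $C'$ does not depend on $t$. Suppose that $\Pr(\bA(0,t]=\bk)>0$. By \ref{F2}, we may evacuate $\bk$ by drawing the arrival sequence conditionally on $\bA(0,t]=\bk$ and running $\pi$ on it. Therefore, for $\bw\in\mathcal W_\theta$,
\[
e^{\theta\bw\cdot\bk}\le e^{\theta\bar T_\theta(\bk)}\le\sum_{s\in\mathcal S}\E_s\big[e^{\theta U_t}\,\big|\,\bA(0,t]=\bk\big].
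\]
Averaging over $\bk$ gives $\E[e^{\theta\bw\cdot\bA(0,t]}]\le|\mathcal S|C'e^{\theta t}$. Letting $t\to\infty$ yields $\Lambda(\theta\bw)\le\theta$.
\end{IEEEproof}

\section{Frame Based Policy - Sufficiency}

\begin{defn}
Fix $0<\theta<\bar\theta$ and an integer $F\ge1$. Frame $0$ consists of the initial packets, and frame $m\ge1$ of the arrivals in $((m-1)F,mF]$. The \emph{frame based policy} starts to evacuate frame $m$ at time $mF$ or when frame $m-1$ is finished, whichever is later. For a frame $\bk$ and state $s$ it uses an evacuation policy with $\E[e^{\theta T_s^\pi(\bk)}]\le2e^{\theta\bar T_\theta(\bk)}$.
\end{defn}

\begin{thm}\label{thm:general}
Assume \ref{F1}, \ref{F2} and \ref{SA1}. If $0<\theta<\bar\theta$ and $\rho(\theta)<1$, then the frame based policy achieves $\theta\bs1$ for all large $F$. If \ref{SA2} also holds, then
\begin{equation}\label{eq:general}
\theta^*=\sup\{\theta\in(0,\bar\theta):\rho(\theta)\le1\}.
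\end{equation}
\end{thm}
\begin{IEEEproof}
By compactness, choose $\delta>0$ such that $\Lambda(\theta\bw+\theta\delta\bs1)\le\theta-2\delta$ on $\mathcal W_\theta$. Let $T_m$ be the evacuation time of frame $m$, and let $mF+X_m$ be the time at which it is finished. Then
\[
X_0=T_0,\qquad X_m=(X_{m-1}-F)^++T_m .
\]
The variable $X_{m-1}$ depends on the arrivals only through those up to time $(m-1)F$. By \ref{F1}, \eqref{eq:net} and \ref{SA1}, for all large $F$ and all $m\ge1$,
\[
\E\big[e^{\theta T_m}\,\big|\,X_{m-1}\big]\le\beta:=2e^{\theta C}|\mathcal W'|e^{(\theta-\delta)F}<e^{\theta F}.
\]
Hence $\E[e^{\theta X_m}]\le\beta+\beta e^{-\theta F}\E[e^{\theta X_{m-1}}]$. Since $\E[e^{\theta X_0}]<\infty$, these moments are bounded in $m$. A packet of frame $m$ has delay at most $F+X_m$, so Markov's inequality gives the first claim.

Assume \ref{SA2}, and let $\rho(\theta)\le1$ and $0<\theta'<\theta$. For $\bw\in\mathcal W_{\theta'}\subseteq\mathcal W_\theta$, either $\Lambda(\theta'\bw)=0$ or $\Lambda(\theta'\bw)/\theta'<\Lambda(\theta\bw)/\theta\le1$. Thus $\rho(\theta')<1$, and $\theta'\bs1$ is achievable. Together with Lemma \ref{lem:nec}, this proves \eqref{eq:general}.
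\end{IEEEproof}

\section{Application: Store-and-Forward Networks}\label{sec:net}

Consider a network of $n$ queues, for instance one for each pair of a node and a destination. Every queue is regarded as an input. A relay queue has no exogenous arrivals, but by Definition \ref{def:exp} it may be nonempty at time $0$.

In state $s$ there is a finite nonempty set $\mathcal G_s$ of controls. A control $g$ has a list of at most $b$ queues, with repetitions allowed, and takes one packet for each entry. Its random result sends each of these packets to some queue, possibly the same one, or out of the network, and it sets the next state $S'$. The law of the result depends only on $(s,g)$. We assume that deleting entries from a list gives another control, under which $S'$ and the moves of the remaining packets have the same joint law as before. All nonanticipative policies are admissible, so \ref{F1} and \ref{F2} hold.

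Let $\bs Y$ be the change in the vector of queue sizes caused by a control. For a vector of \emph{prices} $\bp\ge\bs0$ and a function $\varphi\ge0$ on $\mathcal S$, put
\[
(\mathcal L_{\bp}\varphi)(s)=\min_{g\in\mathcal G_s}\E\big[e^{\bp\cdot\bs Y}\varphi(S')\,\big|\,s,g\big],\qquad
\Gamma_B(\bp)=-\frac1B\log\max_s(\mathcal L_{\bp}^B1)(s).
\]
The operator $\mathcal L_{\bp}$ is monotone and positively homogeneous. Hence $B\Gamma_B$ is superadditive in $B$, and $\Gamma=\lim_B\Gamma_B$ exists. Since $\bs Y$ is bounded, the functions $\Gamma_B$ have a common Lipschitz constant. So $\Gamma$ is continuous, and the convergence is uniform on compact sets. Empty lists are allowed, so $\Gamma\ge0$.

\begin{lem}\label{lem:dual}
For $0<\theta<\bar\theta$, the set $\mathcal K_\theta=\{\bp\ge\bs0:\Gamma(\bp)\le\theta\}$ is compact, and $\theta\hat T_\theta(\br)=\max_{\bp\in\mathcal K_\theta}\bp\cdot\br$ for all $\br\ge\bs0$.
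\end{lem}
The proof is in Appendix \ref{app:net}.

\begin{thm}\label{thm:network}
Under \ref{SA1} and \ref{SA2}, the optimal common end-to-end delay exponent of the network is
\begin{equation}\label{eq:network}
\theta^*=\min\Big\{\bar\theta,\ \inf\big\{\Gamma(\bp):\bp\ge\bs0,\ \Lambda(\bp)>\Gamma(\bp)\big\}\Big\}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Let $0<\theta<\bar\theta$. By Lemmas \ref{lem:sub} and \ref{lem:dual}, $\mathcal K_\theta\subseteq\theta\mathcal W_\theta$, and the two sets have the same support function on nonnegative vectors. By separation, every point of $\theta\mathcal W_\theta$ lies below a point of the convex hull of $\mathcal K_\theta$. Since $\Lambda$ is convex and nondecreasing, $\theta\rho(\theta)=\max_{\mathcal K_\theta}\Lambda$. Thus $\rho(\theta)>1$ exactly when $\Gamma(\bp)\le\theta<\Lambda(\bp)$ for some $\bp\ge\bs0$. As $\rho$ is nondecreasing, \eqref{eq:network} follows from \eqref{eq:general}.
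\end{IEEEproof}

\begin{example}
Let the states be i.i.d. with law $\nu$, and let a control be a set of links that may be active together. Link $l$ leads from queue $i(l)$ to queue $j(l)$, where the exit has price $0$. In state $s$ it succeeds with probability $a_{l,s}$, independently of the other links. Then
\[
\Gamma(\bp)=-\log\sum_s\nu(s)\min_{g\in\mathcal G_s}\prod_{l\in g}\big(1-a_{l,s}+a_{l,s}e^{p_{j(l)}-p_{i(l)}}\big).
\]
The term $\bar\theta$ cannot be dropped from \eqref{eq:network}. Take one queue with two parallel exit links, each failing with probability $\epsilon$, and Poisson arrivals. As the arrival rate tends to $0$, the infimum in \eqref{eq:network} tends to $2\log(1/\epsilon)$. A lone packet can use only one link, so $\bar\theta=\log(1/\epsilon)$.
\end{example}

\section{Application: Delay Exponent Region of the Broadcast Erasure Channel with Feedback}

A transmitter serves $n$ users, and the packets of input $i$ are destined to user $i$. Packets consist of $L$ independent uniform bits. In each slot $t$ the transmitter broadcasts one $L$-bit symbol. The users in a random set $Z_t\subseteq\{1,\dots,n\}$ receive it, and the others see an erasure. We call $Z_t$ the \emph{pattern} of the slot. The patterns are i.i.d. with an arbitrary law $P$, and the transmitter learns $Z_t$ at the end of the slot. We do not use the noiseless empty-slot symbol of \cite{GPLT}.

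A policy consists of an encoder and $n$ decoders. The encoder may be any function of the past patterns and of the packets that have arrived. Decoder $i$ sees only its own channel outputs. It must release the packets of user $i$ in order and with zero error, and a packet departs when it is released. Let $\mathcal E_L$ be the set of vectors that are achievable in the sense of Definition \ref{def:exp}.

\subsection*{Long-packet capacity regions}

We need the capacity region for every pattern law $Q$. A block code with feedback that has length $\ell$, symbols of $L$ bits and independent uniform messages of $b_i$ bits has rate $(b_1,\dots,b_n)/(\ell L)$. As in \cite{Wang}, let $\mathcal C(Q)$ be the closure of the set of $\br\ge\bs0$ with the following property. For every $\epsilon>0$, some block code, with some $\ell$ and $L$, has rate at least $\br$ and error probability at most $\epsilon$ when the patterns are i.i.d. with law $Q$.

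Such a code can serve as the inner code for independent random outer codes. By Fano's inequality, $(1-\epsilon-h_2(\epsilon))\br$ then belongs, for small $\epsilon$, to the usual capacity region $\mathcal C_L(Q)$ for symbols of $L$ bits. Thus $\mathcal C(Q)$ is the closure of $\bigcup_L\mathcal C_L(Q)$. It is convex, because each $\mathcal C_L(Q)$ is convex and $\mathcal C_L(Q)\subseteq\mathcal C_{kL}(Q)$. For $\bp\ge\bs0$ define
\begin{equation}\label{eq:G}
h_Q(\bp)=\max_{\br\in\mathcal C(Q)}\bp\cdot\br,\qquad
G(\bp)=\inf_Q\big\{h_Q(\bp)+D(Q\|P)\big\}.
\end{equation}

\subsection*{Relation between capacity regions and delay exponents}

For $\bs\alpha>\bs0$ let
\[
J(\bs\alpha)=\inf\Big\{\sum_{i=1}^n\alpha_i\Lambda_i(p_i):\ \bp\ge\bs0,\ \Lambda(\bp)>G(\bp)\Big\},
\]
and put
\[
\Theta=\big\{\bth>\bs0:\ J(1/\theta_1,\dots,1/\theta_n)\ge1\big\}.
\]

\begin{thm}\label{thm:main}
Let $n$ and $P$ be arbitrary. Assume \ref{SA1} and \ref{SA3}, and assume that $\omega\bs\lambda\in\mathcal C(P)$ for some $\omega>1$.

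a) For every $L$, $\mathcal E_L\subseteq\Theta$.

b) If $\bth\in\Theta$ and $0<\zeta<1$, then $\zeta\bth\in\mathcal E_L$ for all sufficiently large $L$.

\noindent In particular, $\bigcup_L\mathcal E_L$ and $\Theta$ have the same closure.
\end{thm}

Part a) follows from the next lemma with $\alpha_i=1/\theta_i$. The lemma also shows that nothing is gained by allowing decoding errors or by tuning the code to the deadlines.

\begin{lem}\label{lem:converse}
Assume \ref{SA1} and \ref{SA3}, and fix $\bs\alpha>\bs0$. For each $d$ take any packet length, encoder and decoders, with the system initially empty. The decoders may err, and all terminals may know the arrival times in advance. Let $e(d)$ be the supremum over $i$ and $t$ of the probability that some packet arriving for user $i$ at time $t$ is not correctly decoded at time $t+\alpha_id$. Then
\[
\limsup_{d\to\infty}-\frac1d\log e(d)\le J(\bs\alpha).
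\]
\end{lem}
\begin{IEEEproof}
Fix $\bp\ge\bs0$ and $Q$ with $\Lambda(\bp)>h+D$, where $h=h_Q(\bp)$ and $D=D(Q\|P)$. Let $a_i=\Lambda_i'(p_i)>0$ and $I_i=p_ia_i-\Lambda_i(p_i)\ge0$. Then $\sum_ip_ia_i\ge\Lambda(\bp)>h$. Hence the continuous function
\[
\psi(u)=\sum_i(u-\alpha_i)^+p_ia_i-uh
\]
vanishes at $0$ and tends to infinity. Given $\delta>0$, choose $u>0$ with $\psi(u)=\delta$, and put $u_i=(u-\alpha_i)^+$. Since $u-u_i\le\alpha_i$,
\begin{equation}\label{eq:cost}
uD+\sum_iu_iI_i=u(D+h)+\delta-\sum_iu_i\Lambda_i(p_i)\le\delta+\sum_i\alpha_i\Lambda_i(p_i).
\end{equation}

Because $\psi(u)>0$, there is $\zeta\in(0,1)$ such that the vector with coordinates $r_i=\zeta u_ia_i/u$ satisfies $\bp\cdot\br>h$. So $\br\notin\mathcal C(Q)$, and there is $\epsilon_0>0$ such that every block code of rate at least $\br$ has error probability above $\epsilon_0$ under $Q$. By the law of large numbers, for large $\ell$ the likelihood ratio $Q^\ell/P^\ell$ exceeds $e^{\ell(D+\delta)}$ with $Q$-probability at most $\epsilon_0/2$. Every such code of length $\ell$ therefore has error probability at least
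\begin{equation}\label{eq:tilt}
(\epsilon_0/2)e^{-\ell(D+\delta)}
\end{equation}
under $P$.

Let $\ell=\lceil ud\rceil$, and consider the event that $A_i(0,\lfloor u_id\rfloor]\ge\ell r_i$ for all $i$. Each $\Lambda_i$ is finite and differentiable. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ}, $A_i(0,m]/m$ lies in any given neighborhood of $a_i$ with probability at least $e^{-mI_i-o(m)}$. The event therefore has probability at least $\exp(-d\sum_iu_iI_i-o(d))$.

Condition on any arrival times in this event. The first $\lceil\ell r_i\rceil$ packets of each user $i$ are due by time $\ell$. Fix also the contents of all other packets and any randomization. The policy then becomes a block code of length $\ell$ and rate at least $\br$, so \eqref{eq:tilt} applies. A union bound over at most $n\ell$ pairs $(i,t)$ gives
\[
n\ell\,e(d)\ge\exp\Big(-d\Big[u(D+\delta)+\sum_iu_iI_i\Big]-o(d)\Big).
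\]
Now use \eqref{eq:cost} and let $\delta\to0$, noting that $u$ stays bounded. Taking the infimum over $\bp$ and $Q$ completes the proof.
\end{IEEEproof}

Part b) is proved in Appendix \ref{app:main}. There are two obstacles. The transmitter does not know in advance which law $Q$ the patterns will imitate during a rare event. Also, the erasures may be correlated with the stage that a code has reached, so that they imitate no i.i.d. law at all. We divide each symbol among many short codes that are designed for different laws and are at different stages. The partly transmitted codewords form a queueing network, which we control by backpressure. The minimax theorem provides one division of the symbol that works against all laws at once.

For constant-rate streams the result takes a simple form. Let
\[
\hat T^Q(\br)=\inf\{t>0:\br/t\in\mathcal C(Q)\}\in(0,\infty].
\]
This is the long-packet counterpart, for the law $Q$, of the normalized mean evacuation time of \cite{GPLT}.

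\begin{cor}\label{cor:focus}
Let $A_i(0,t]=\lfloor r_it\rfloor$ with $\br>\bs0$ and $\hat T^P(\br)<1$. As $L\to\infty$, the optimal common exponent converges to
\begin{equation}\label{eq:focus}
E(\br)=\inf_{Q:\ \hat T^Q(\br)>1}\ \frac{D(Q\|P)}{1-1/\hat T^Q(\br)} .
\end{equation}
\end{cor}
\begin{IEEEproof}
By Theorem \ref{thm:main} the limit is $J(\bs1)$, and here $\Lambda(\bp)=\bp\cdot\br$. Write a nonzero price vector as $x\bp$ with $\bp\cdot\br=1$. Then $J(\bs1)$ is the infimum of the $x>0$ for which $x(1-h_Q(\bp))>D(Q\|P)$ for some $\bp$ and $Q$. The set $\mathcal C(Q)$ is compact and convex, and it is closed under lowering coordinates. By separation, the minimum of $h_Q(\bp)$ over such $\bp$ is $1/\hat T^Q(\br)$.
\end{IEEEproof}

\textbf{Remarks}
\begin{enumerate}
\item For $n=1$, \eqref{eq:focus} is the uncertainty-focusing bound of \cite{Sahai} for the erasure channel.
\item For $n\le3$ and every $Q$, the capacity results of \cite{GT,Wang,GGT} give
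\begin{equation}\label{eq:perm}
\hat T^Q(\br)=\max_{\sigma}\sum_{j=1}^n\frac{r_{\sigma(j)}}{Q\big(Z\cap\{\sigma(1),\dots,\sigma(j)\}\ne\emptyset\big)},
\end{equation}
where $\sigma$ ranges over permutations. Both $\Theta$ and $E(\br)$ are then explicit finite-dimensional optimization problems. For $n\ge4$, the theorem reduces the delay exponents to the capacity regions, which we do not compute.
\item For a fixed packet length, we prove only that $\Theta$ is an outer bound.
\end{enumerate}

\begin{example}\label{ex:two}
Take two users with independent erasures of probability $1/2$ and constant rates $r_1=r_2=1/4$. Numerical minimization in \eqref{eq:focus} and \eqref{eq:perm} gives $E(\br)\approx0.442$.

Suppose instead that frames are evacuated by the capacity-achieving algorithm of \cite{GT}. That algorithm repeats each packet until some user receives it, and then sends XORs of overheard packets. The slots that carry a packet of user $1$ are disjoint from those that carry an unheard packet of user $2$. So a frame $\bk$ takes at least a sum of independent geometric times, $k_1$ of them with success probability $1/2$ and $k_2$ with success probability $3/4$. An exponent larger than $\theta$ requires $\E[e^{\theta U_t}]=O(e^{\theta t})$, as in the proof of Lemma \ref{lem:nec}. This forces $e^\theta<2$ and
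\[
\frac{e^\theta}{2-e^\theta}\cdot\frac{3e^\theta}{4-e^\theta}\le e^{4\theta}.
\]
Hence no frame length gives an exponent above $0.357$.
\end{example}

\appendices

\section{Proof of Lemma \ref{lem:dual}}\label{app:net}

\emph{Lower bound.} Let $\bp\in\mathcal K_\theta$. For $\epsilon>0$, Brouwer's theorem gives a positive probability vector $\varphi_\epsilon$ and a number $a_\epsilon$ with $\mathcal L_{\bp}\varphi_\epsilon+\epsilon=a_\epsilon\varphi_\epsilon$. Then $\mathcal L_{\bp}^B1\le a_\epsilon^B\varphi_\epsilon/\min\varphi_\epsilon$ for all $B$, so $a_\epsilon\ge e^{-\Gamma(\bp)}\ge e^{-\theta}$. Take a limit point as $\epsilon\to0$ and rescale it. This gives $\varphi$ with $0\le\varphi\le1$, with $\varphi(s)=1$ for some $s$, and with $\mathcal L_{\bp}\varphi\ge e^{-\theta}\varphi$.

Start in this state with a batch $\bk$, under any evacuation policy whose evacuation time $T$ satisfies $\E[e^{\theta T}]<\infty$. Let $S_t$ be the state and $\bq(t)$ the vector of numbers of true packets in the queues. In each slot the true packets are moved by one of the available controls. Hence
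\[
e^{\theta t+\bp\cdot\bq(t)}\varphi(S_t),
\]
stopped at $T$, is a submartingale. No packets are created, so it is dominated by $e^{\theta T+|\bp||\bk|}$. Therefore $e^{\bp\cdot\bk}\le\E[e^{\theta T}]$. We conclude that $\mathcal K_\theta\subseteq\theta\mathcal W_\theta$. In particular the closed set $\mathcal K_\theta$ is compact, and $\theta\hat T_\theta(\br)\ge\max_{\mathcal K_\theta}\bp\cdot\br$.

\emph{Upper bound.} Fix $\theta_1\in(\theta,\bar\theta)$ and put $\delta=(\theta_1-\theta)/2$. Let $\mathcal K$ be the compact convex set of nonnegative vectors that lie below some point of the convex hull of $\mathcal K_{\theta_1}$. Choose $B$ such that $\Gamma_B\ge\Gamma-\delta$ on $\mathcal K$, and let $\eta=\delta/(3b^2B)$. For $\bq\ge\bs0$ define
\[
\Phi(\bq)=\max_{\bp\in\mathcal K}\Big\{\bp\cdot\bq-\frac{\|\bp\|^2}{2\eta}\Big\}\ge0 .
\]
The maximizer $\bp$ is the projection of $\eta\bq$ onto $\mathcal K$. It satisfies $\bp\le\eta\bq$, since coordinates can be lowered within $\mathcal K$. By strong concavity,
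\[
\Phi(\bq+\bs y)\le\Phi(\bq)+\bp\cdot\bs y+\eta\|\bs y\|^2/2 .
\]
If $\eta\bq\notin\mathcal K$, the points strictly between $\bp$ and $\eta\bq$ lie outside $\mathcal K$. So $\Gamma>\theta_1$ at these points, and $\Gamma(\bp)\ge\theta_1$ by continuity.

Operate in blocks of $B$ slots. At the start of a block with content $\bq$ such that $\eta\bq\notin\mathcal K$, compute $\bp$. During the block use the controls that attain the successive minima in $\mathcal L_{\bp}^B1$, and delete the entries for which no packet is available. Let $\bs Y^0$ be the total change that the full lists would have caused, and $\bs Y^1$ the actual change. Then
\[
\E\big[e^{\bp\cdot\bs Y^0}\big]\le e^{-B(\theta_1-\delta)}=e^{-B(\theta+\delta)} .
\]
At most $bB$ entries are deleted. An entry for queue $j$ can be deleted only if $q_j<bB$, and it then contributes at least $-p_j\ge-\eta bB$ to $\bp\cdot\bs Y^0$. Also $\|\bs Y^1\|\le2bB$. Thus
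\[
\Phi(\bq+\bs Y^1)\le\Phi(\bq)+\bp\cdot\bs Y^0+3\eta b^2B^2=\Phi(\bq)+\bp\cdot\bs Y^0+\delta B .
\]
It follows that $e^{\theta t+\Phi(\bq(t))}$ is a supermartingale along block boundaries, up to the first boundary $\tau$ with $\eta\bq(\tau)\in\mathcal K$. Hence $\E[e^{\theta\tau}]\le e^{\Phi(\bk)}$.

The remaining batch $\bq(\tau)$ lies in a finite set that does not depend on $\bk$, and $\theta<\bar\theta$. Therefore $\theta\bar T_\theta(\bk)\le\Phi(\bk)+C\le\max_{\mathcal K_{\theta_1}}\bp\cdot\bk+C$ for a constant $C$. This gives $\theta\hat T_\theta(\br)\le\max_{\mathcal K_{\theta_1}}\bp\cdot\br$. As $\theta_1\downarrow\theta$, the compact sets $\mathcal K_{\theta_1}$ decrease to $\mathcal K_\theta$, and the lemma follows.

\section{Proof of Theorem \ref{thm:main}, Part b)}\label{app:main}

We first convert block codes into codes whose success depends only on the patterns. We then combine these codes into rounds, and finally we schedule the rounds.

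\subsection{Pattern codes}

A \emph{pattern code} $c$ is a block code, of length $\ell_c$ and rate $\br_c$, together with a set $\mathcal Y_c$ of pattern sequences on which every user decodes correctly \emph{for all values of the messages}. Copies of a pattern code can be run in parallel by concatenating their symbols. This changes neither $\br_c$ nor $\mathcal Y_c$. Define
\[
g_c(Q,\bp)=Q^{\ell_c}(\mathcal Y_c)\,\bp\cdot\br_c,\qquad
h^\circ_Q(\bp)=\sup_cg_c(Q,\bp),\qquad
G^\circ(\bp)=\min_Q\big\{h_Q^\circ(\bp)+D(Q\|P)\big\}.
\]
If $\mathcal Y_c$ is nonempty then $\br_c\le\bs1$, so $0\le h_Q^\circ(\bp)\le|\bp|$. The function $h_Q^\circ(\bp)$ is positively homogeneous in $\bp$. As a supremum of polynomials, it is lower semicontinuous in $Q$, so the minimum is attained.

\begin{lem}\label{lem:pattern}
For all $Q$ and $\bp\ge\bs0$, $h^\circ_Q(\bp)\ge h_Q(\bp)$. Hence $G^\circ\ge G$.
\end{lem}
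\begin{IEEEproof}
Let $\br$ have the property in the definition of $\mathcal C(Q)$, and let $\epsilon\in(0,1/8)$ be small. Take a block code of rate at least $\br$ with error probability at most $\epsilon^2$ under $Q$. Let its messages have $b_i$ bits, and put $b=\sum_ib_i$. Let $\mathcal Y$ be the set of pattern sequences given which the error probability is at most $\epsilon$. By Markov's inequality, $\mathcal Y$ has $Q$-probability at least $1-\epsilon$. On $\mathcal Y$, every user with $b_i\ge1$ receives at least one symbol, since otherwise it errs with probability at least $1/2$.

Run $K=2^\nu$ copies in parallel, where $\nu\ge b$, and index them by $j\in\mathrm{GF}(2^\nu)$. Given a seed $(x,y)\in\mathrm{GF}(2^\nu)^2$, add the first $b$ bits of $x+jy$ to the $b$ message bits of copy $j$. For fixed messages and a uniform seed, the resulting inputs of the copies are uniform and pairwise independent. By Chebyshev's inequality, for each sequence in $\mathcal Y$ the probability that more than $2\epsilon K$ copies fail is at most $1/(\epsilon K)$.

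Let $K>|\mathcal Y|/\epsilon$. For every value of the messages there is then a seed under which at most $2\epsilon K$ copies fail, simultaneously for all sequences in $\mathcal Y$. The transmitter picks such a seed and appends its $2\nu$ bits to every symbol.

Finally, for each user with $b_i\ge1$, restrict its $K$ messages to form a word of a code over $\{0,1\}^{b_i}$ with minimum distance above $4\epsilon K$. By the Gilbert bound, this code can carry $\lfloor Kb_i(1-4\epsilon-h_2(4\epsilon))\rfloor$ bits. On $\mathcal Y$ it corrects all failures. We have obtained pattern codes whose rates, as $K\to\infty$, are at least $(1-4\epsilon-h_2(4\epsilon))\br-o(1)$. Let $\epsilon\to0$ and take the supremum over $\br$.
\end{IEEEproof}

\subsection{Rounds}

A \emph{round} of length $B$ is offered an infinite list of packets for each user, and it uses $B$ slots. It ends with a vector $\bs N$ that is a function of the $B$ patterns only. For all packet contents, the first $N_i$ packets on list $i$ must be determined by the patterns and the outputs of user $i$. By counting, $N_i$ is at most the number of symbols that user $i$ receives in the round.

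\begin{lem}\label{lem:round}
Let $\bp\ge\bs0$ and $\delta>0$. For all large $B$, every $H$, and all $L$ large enough in terms of $B$ and $H$, there is a round of length $B$ that leaves $H$ bits of every symbol unused and satisfies
\[
\E\big[e^{-\bp\cdot\bs N}\big]\le e^{-B(G^\circ(\bp)-\delta)} .
\]
\end{lem}
\begin{IEEEproof}
Put $\eta=\delta/5$. We consider only patterns in the support of $P$, and only laws $Q$ on this support. On these laws, $D(Q\|P)$ and each $g_c$ are continuous. By compactness there is a finite family $\mathcal F$ of pattern codes with
\begin{equation}\label{eq:family}
\max_{c\in\mathcal F}g_c(Q,\bp)+D(Q\|P)\ge G^\circ(\bp)-\eta\qquad\text{for all }Q .
\end{equation}
By taking parallel copies, we may assume that all of them have the same symbol length $L_0$. Let code $c$ carry $b_{c,i}=\ell_cL_0r_{c,i}$ bits for user $i$. In what follows, the constants in $O(\cdot)$ depend only on $\mathcal F$, $P$, $\bp$ and $\eta$.

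\emph{Step 1: the network of codewords.} A \emph{node} is a tuple $v=(c,z_1,\dots,z_j)$, where $c\in\mathcal F$, $0\le j\le\ell_c$, and $z_1,\dots,z_j$ are patterns. It is a root if $j=0$, a leaf if $j=\ell_c$, and an inner node otherwise. We write $vz$ for the node obtained by appending the pattern $z$. A leaf is \emph{successful} if its sequence is in $\mathcal Y_c$. Its reward is $R_v=\ell_c\,\bp\cdot\br_c$ if it is successful, and $R_v=0$ otherwise. Let $R=\max_vR_v$.

Divide the usable part of a channel symbol into $M$ equal parts, where $M\ge B$ is chosen below. Each part can carry the next transmission of one \emph{instance} of a code. Instances are created at roots at will. An instance at $v$ that is served in a slot with pattern $z$ moves to $vz$, and an instance that is not served stays where it is. For an inner node $v$, let $Mq_v$ be the number of instances at $v$. Initially $q_v=0$, and always $q_v\le B$. Give the nodes the weights
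\[
y_v=0\ \text{ at roots},\qquad y_v=\eta q_v-R\ \text{ at inner nodes},\qquad y_v=-R_v\ \text{ at leaves}.
\]
All weights are at least $-R$.

\emph{Step 2: dividing a symbol.} For a vector $\bs u\ge\bs0$ indexed by the nodes that are not leaves, put
\[
\Delta(\bs u,z)=\sum_vu_v(y_{vz}-y_v).
\]
The variational formula for relative entropy gives
\[
\log\E_P\big[e^{\Delta(\bs u,Z)}\big]=\max_Q\big\{\E_Q[\Delta(\bs u,Z)]-D(Q\|P)\big\}.
\]
The expression in braces is continuous, affine in $\bs u$ and concave in $Q$. Given $Q$, take a code $c$ that attains the maximum in \eqref{eq:family}. Set $u_v=Q(z_1)\cdots Q(z_j)/\ell_c$ at its nodes $v=(c,z_1,\dots,z_j)$ with $j<\ell_c$, and $u_v=0$ elsewhere. This is a probability vector. The sum $\E_Q[\Delta(\bs u,Z)]$ telescopes over the levels $j$, and it equals $-g_c(Q,\bp)$ whatever the inner weights are. By \eqref{eq:family} and the minimax theorem, there is therefore one probability vector $\bs u$, depending only on the current weights, with
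\begin{equation}\label{eq:minimax}
\E_P\big[e^{\Delta(\bs u,Z)}\big]\le e^{-G^\circ(\bp)+\eta}.
\end{equation}

We modify $\bs u$ twice. First, set $u_v=0$ at inner nodes with $q_v<1$. At such nodes $y_{vz}-y_v\ge-\eta$, so $\Delta$ grows by at most $\eta$. Second, round each $u_v$ down to a multiple of $1/M$. Since $|y_v|\le R+\eta B$, we can choose $M$ so large that this changes $\Delta$ by at most $\eta$. In the slot we serve $Mu_v$ instances at each node $v$. There are enough of them, since $u_v\le1\le q_v$ at every inner node that is served.

\emph{Step 3: the reward.} Let $W$ be the total reward of the instances that have reached leaves, divided by $M$. Let
\[
\Phi=\frac1{2\eta}\sum_{v\text{ inner}}y_v^2 ,
\]
and use primes for values after a slot with pattern $z$. The total inflow and the total outflow of the $q_v$ are each at most $1$, so $\sum_v(q_v'-q_v)^2\le2$. By the definition of the weights,
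\[
\sum_{v\text{ inner}}y_v(q'_v-q_v)=\Delta(\bs u,z)+(W'-W).
\]
Thus $(\Phi'-W')-(\Phi-W)\le\Delta(\bs u,z)+\eta$. With \eqref{eq:minimax} and the two modifications, we get, conditionally on the past,
\begin{equation}\label{eq:drift}
\E\big[e^{(\Phi'-W')-(\Phi-W)}\big]\le e^{-G^\circ(\bp)+4\eta}.
\end{equation}
Since $\Phi\ge0$ and its initial value is $O(1)$, the value of $W$ at the end of the round satisfies
\begin{equation}\label{eq:reward}
\E\big[e^{-W}\big]\le e^{O(1)-B(G^\circ(\bp)-4\eta)} .
\end{equation}

Inequality \eqref{eq:drift} also gives a bound on every sample path. Each pattern has probability at least some $P_{\min}>0$, and $W'-W\le R$. So $\Phi'-\Phi\le R+4\eta+\log(1/P_{\min})$. Hence $\Phi=O(B)$ throughout the round, and
\begin{equation}\label{eq:inflight}
\sum_vq_v=O(\sqrt B).
\end{equation}

\emph{Step 4: delivering packets in order.} Let $\kappa=\lfloor(L-H)/(ML_0)\rfloor$, and let each instance consist of $\kappa$ parallel copies of its code. An instance of $c$ then carries $b_{c,i}$ elements of $\mathrm{GF}(2^\kappa)$ for user $i$. For large $L$, a data packet fits into $ML_0+1$ elements.

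Cut each list into \emph{generations} of $\gamma=\lceil B^{3/4}\rceil$ packets. Regard the $\gamma(ML_0+1)$ elements of a generation as the coefficients of a polynomial. When an instance of $c$ is created, it is loaded, for each $i$, with $b_{c,i}$ values of the polynomial of the first incomplete generation of user $i$. The evaluation points have not been used before; for large $L$ the field has enough of them. A generation is \emph{complete} once $\gamma(ML_0+1)$ of its values have been carried to successful leaves. Let $N_i$ be the number of packets in complete generations of user $i$ at the end of the round.

The whole schedule is a function of the patterns. Knowing them, user $i$ can decode every successful instance, and it recovers its complete generations by interpolation. So we have defined a round.

Let $ML_0W_i$ be the number of values carried to successful leaves for user $i$. Then $W=\sum_ip_iW_i$ and $W_i=O(B)$. Consider a complete generation and the slot in which it is completed. Fewer than $\gamma(ML_0+1)$ of its values were delivered before that slot. Any other values that it delivers belong to instances that are at inner nodes when the slot begins, or that are created in it. By \eqref{eq:inflight} and $M\ge B$, the generation contributes at most $\gamma+O(\sqrt B)$ to $W_i$. There are at most $W_i/\gamma=O(B^{1/4})$ complete generations, and the first incomplete one contributes at most $\gamma+1$. Hence $W_i\le N_i+O(B^{3/4})$. By \eqref{eq:reward},
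\[
\E\big[e^{-\bp\cdot\bs N}\big]\le e^{O(B^{3/4})-B(G^\circ(\bp)-4\eta)},
\]
which proves the lemma for large $B$.
\end{IEEEproof}

\subsection{Scheduling the rounds}

Fix $\bth^0\in\Theta$ and $0<\zeta<1$, and from now on let $\bth=\zeta\bth^0$.

\begin{lem}\label{lem:prices}
There are a finite set $\mathcal P$ of price vectors and $\delta>0$ with the following property. For every probability vector $\bmu$ on the users, some $\bp\in\mathcal P$ satisfies
\begin{equation}\label{eq:prices}
\bmu\cdot\bth\le G^\circ(\bp)-2\delta,\qquad\quad\mu_i\theta_i\ge\Lambda_i(p_i)+2\delta\ \text{ whenever }p_i>0 .
\end{equation}
\end{lem}
\begin{IEEEproof}
Each $\Lambda_i$ is an increasing bijection of $[0,\infty)$. Given $\bmu$, define $\bp\ne\bs0$ by $\Lambda_i(p_i)=\mu_i\theta_i$. Then $\sum_i\Lambda_i(p_i)/\theta^0_i=\zeta<1$, so $\sum_i\Lambda_i(\omega p_i)/\theta^0_i<1$ for some $\omega>1$. Since $\bth^0\in\Theta$, Lemma \ref{lem:pattern} gives
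\[
\Lambda(\omega\bp)\le G(\omega\bp)\le G^\circ(\omega\bp).
\]

We claim that $\Lambda(\bp)<G^\circ(\bp)$. Suppose not, and let $Q$ attain the minimum in $G^\circ(\bp)$. Then
\[
\omega\Lambda(\bp)\le\Lambda(\omega\bp)\le\omega h^\circ_Q(\bp)+D(Q\|P)\le\omega\Lambda(\bp)-(\omega-1)D(Q\|P).
\]
So $Q=P$, and the convex function $x\mapsto\Lambda(x\bp)$ is linear on $[0,\omega]$. By the assumption on $\bs\lambda$,
\[
\Lambda(\bp)=\bp\cdot\bs\lambda<h_P(\bp)\le h_P^\circ(\bp)=G^\circ(\bp),
\]
a contradiction. This proves the claim.

For $0<x<1$ we have $G^\circ(x\bp)\ge xG^\circ(\bp)$. If $x$ is close to $1$, then $\bmu\cdot\bth=\Lambda(\bp)<G^\circ(x\bp)$, and $\mu_i\theta_i>\Lambda_i(xp_i)$ whenever $p_i>0$. With $x\bp$ held fixed, these inequalities keep a positive margin on a neighborhood of $\bmu$. Finitely many such neighborhoods cover the simplex.
\end{IEEEproof}

\emph{Arrival times.} Let $\sigma_i(j)$ be the arrival time of the $j$th packet of user $i$. It is finite almost surely, because $\Lambda_i$ is negative just to the left of $0$. We back-date the initial packets of user $i$ to the times $\dots,-2\lceil1/\lambda_i\rceil,-\lceil1/\lambda_i\rceil,0$. This only increases their delays. By \ref{SA1}, boundedness of the arrivals, and $\Lambda_i(p_i)\ge\lambda_ip_i$, there is a constant $C_0$, independent of the initial content, such that
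\[
\E\big[e^{p_iA_i(t,t+m]}\,\big|\,\text{arrivals of user }i\text{ up to }t\big]\le C_0e^{m(\Lambda_i(p_i)+\delta)}
\]
for all $\bp\in\mathcal P$, all integers $t$ and all $m\ge0$.

Let $\tau_i(j,k)=\sigma_i(j+k)-\sigma_i(j)$, and condition on the arrivals of user $i$ up to time $\sigma_i(j)$. If $\tau_i(j,k)\le m$, then at least $k-A_{\max}$ packets arrive in the next $m$ slots. Hence
\[
\Pr\big(\tau_i(j,k)\le m\big)\le C_0e^{p_iA_{\max}}e^{m(\Lambda_i(p_i)+\delta)-p_ik}.
\]
Suppose that \eqref{eq:prices} holds and $p_i>0$. Multiply this bound by $e^{-\mu_i\theta_im}$ and sum over $m$. This bounds $\E[e^{-\mu_i\theta_i\tau_i(j,k)}]$ by a constant times $e^{-p_ik}$. Given $B$, put $K=B\max_{\bp\in\mathcal P}|\bp|/\delta$, so that $e^{-\mu_i\theta_iK}\le e^{-p_iB}$. We obtain, under the same conditioning,
\begin{equation}\label{eq:span}
\E\big[e^{-\mu_i\theta_i\min\{\tau_i(j,k),K\}}\big]\le C_1e^{-p_ik},\qquad0\le k\le B ,
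\end{equation}
where $C_1\ge1$ does not depend on $B$, $\bmu$, $j$ or the initial content. For $p_i=0$, \eqref{eq:span} is trivial.

\emph{The policy.} Choose $B$ so large that $C_1^ne^{-\delta B}\le1/8$ and Lemma \ref{lem:round} applies to every $\bp\in\mathcal P$. Let $\theta_{\max}=\max_i\theta_i$, and choose $\beta>0$ with $\beta\theta_{\max}^2(B+K)^2\le1$. Round $m$ starts at time $mB$. At that time let $j_i$ be the index of the first packet of user $i$ that has not been \emph{cleared} by an earlier round, and put
\[
x_i=\theta_i\big(mB-\sigma_i(j_i)\big)^+,\qquad
\Psi(\bx)=\Big(\sum_ie^{\beta x_i}\Big)^{1/\beta},\qquad
\mu_i=\frac{e^{\beta x_i}}{\sum_le^{\beta x_l}} .
\]
By a fixed rule, the transmitter picks a $\bp\in\mathcal P$ that satisfies \eqref{eq:prices}, and it runs the corresponding round. It offers the uncleared packets present at time $mB$, followed by dummy packets. The true packets among the first $N_i$ on list $i$ are cleared.

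The \emph{record} of a round consists of its price vector, its patterns and the numbers of packets cleared. In its $H$ unused bits, every channel symbol carries, for each user $i$, the record of the latest finished round in which $i$ received a symbol. The required $H$ does not depend on $L$, so the policy exists for all large $L$.

If a round clears a packet of user $i$, then $i$ received a symbol in that round. The first symbol that $i$ receives after the round therefore carries its record. User $i$ then decodes and releases the cleared packets, in order and without error.

\emph{Drift.} Let $\bx'$ be the value of $\bx$ at the start of the next round, and let
\[
\xi_i=\theta_i\big(B-\min\{\tau_i(j_i,N_i),K\}\big).
\]
If at least $N_i$ true packets were offered, then $x_i'\le(x_i+\xi_i)^+$. Otherwise all offered true packets are cleared, and $x_i'\le\theta_iB$. So, for a constant $C_2$,
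\[
\Psi(\bx')\le\big(\Psi(\bx+\bs\xi)^\beta+ne^{\beta\theta_{\max}B}\big)^{1/\beta}\le2\Psi(\bx+\bs\xi)+C_2 .
\]
Since $|\xi_i|\le\theta_{\max}(B+K)$, Hoeffding's lemma and the choice of $\beta$ give
\[
\Psi(\bx+\bs\xi)=\Psi(\bx)\Big(\sum_i\mu_ie^{\beta\xi_i}\Big)^{1/\beta}\le2\Psi(\bx)e^{\bmu\cdot\bs\xi}.
\]

Condition on the patterns before time $mB$, on the indices $j_1,\dots,j_n$, and on the arrivals of each user $i$ up to time $\sigma_i(j_i)$. This determines $\bx$ and $\bp$. We check that conditioning on the indices reveals nothing further about the arrivals. Indices never decrease. A round that starts at time $t$ with index $j$ for user $i$ ends with the smaller of $j+N_i$ and the first index whose arrival time exceeds $t$. By induction on the rounds, the event that the indices at time $mB$ equal given values $j_1,\dots,j_n$ is therefore determined by the earlier patterns and by the times $\sigma_i(1),\dots,\sigma_i(j_i)$, $i=1,\dots,n$.

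Under the conditioning, the later arrivals of different users are thus independent and satisfy \eqref{eq:span}. They are also independent of $\bs N$, which depends only on $\bp$ and the new patterns. Applying \eqref{eq:span} given $\bs N$, and then Lemma \ref{lem:round} and \eqref{eq:prices}, we obtain
\[
\E\big[e^{\bmu\cdot\bs\xi}\big]\le e^{B\bmu\cdot\bth}\,C_1^n\,\E\big[e^{-\bp\cdot\bs N}\big]\le C_1^ne^{-\delta B}\le\frac18 .
\]
Hence $\E[\Psi(\bx')]\le\frac12\E[\Psi(\bx)]+C_2$, and $\E[\Psi(\bx)]$ is bounded over all rounds.

\emph{Delay.} Suppose that a packet of user $i$ arrives at time $t$ and is not cleared by time $mB\ge t$. Then $\Psi(\bx)\ge e^{\theta_i(mB-t)}$ at that time. By Markov's inequality, the time needed to clear all packets that arrive for user $i$ at time $t$ exceeds $d$ with probability at most $C_3e^{-\theta_id}$, uniformly in $t$.

It remains to add the wait for the next reception by user $i$. This wait is independent of the clearing time, and it is geometric with failure probability $\epsilon_i=P(i\notin Z)$. We show that it has a finite exponential moment of order $\theta_i$. This is clear if $\epsilon_i=0$. Otherwise take $Q=P(\,\cdot\mid i\notin Z)$ in \eqref{eq:G}. User $i$ receives nothing under $Q$, so $G(x\bs e_i)\le\log(1/\epsilon_i)$ for all $x\ge0$. By the definition of $\Theta$, we then have $\Lambda_i(x)\ge\theta_i^0$ whenever $\Lambda_i(x)>\log(1/\epsilon_i)$. Hence $\theta_i<\theta_i^0\le\log(1/\epsilon_i)$, as required.

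It follows that $\Pr(V_i(t)>d)\le Ce^{-\theta_id}$ for all $i$, $t$ and $d$. Thus $\zeta\bth^0\in\mathcal E_L$ for all large $L$, which proves part b).

\begin{thebibliography}{99}

\bibitem{GPLT} L. Georgiadis, G. S. Paschos, L. Libman, and L. Tassiulas, ``Minimal evacuation times and stability,'' arXiv:1211.4660, 2012.

\bibitem{Chang} C.-S. Chang, ``Stability, queue length, and delay of deterministic and stochastic queueing networks,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.

\bibitem{GW} P. W. Glynn and W. Whitt, ``Logarithmic asymptotics for steady-state tail probabilities in a single-server queue,'' \emph{J. Appl. Probab.}, vol. 31A, 1994.

\bibitem{Lelarge} M. Lelarge, ``Tail asymptotics for monotone-separable networks,'' \emph{J. Appl. Probab.}, vol. 44, 2007.

\bibitem{BF} F. Baccelli and S. Foss, ``On the saturation rule for the stability of queues,'' \emph{J. Appl. Probab.}, vol. 32, 1995.

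\bibitem{SR} A. L. Stolyar and K. Ramanan, ``Largest weighted delay first scheduling: Large deviations and optimality,'' \emph{Ann. Appl. Probab.}, vol. 11, pp. 1--48, 2001.

\bibitem{St03} A. L. Stolyar, ``Control of end-to-end delay tails in a multiclass network: LWDF discipline optimality,'' \emph{Ann. Appl. Probab.}, vol. 13, 2003.

\bibitem{St08} A. L. Stolyar, ``Large deviations of queues sharing a randomly time-varying server,'' \emph{Queueing Syst.}, vol. 59, 2008.

\bibitem{VL} V. J. Venkataramanan and X. Lin, ``On wireless scheduling algorithms for minimizing the queue-overflow probability,'' \emph{IEEE/ACM Trans. Netw.}, vol. 18, 2010.

\bibitem{SWZ} D. Shah, N. S. Walton, and Y. Zhong, ``Optimal queue-size scaling in switched networks,'' \emph{Ann. Appl. Probab.}, vol. 24, pp. 2207--2245, 2014.

\bibitem{ADS} R. Atar, P. Dupuis, and A. Shwartz, ``An escape-time criterion for queueing networks: Asymptotic risk-sensitive control via differential games,'' \emph{Math. Oper. Res.}, vol. 28, 2003.

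\bibitem{Sahai} A. Sahai, ``Why do block length and delay behave differently if feedback is present?'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008; arXiv:cs/0610138.

\bibitem{GT} L. Georgiadis and L. Tassiulas, ``Broadcast erasure channel with feedback -- capacity and algorithms,'' in \emph{Proc. NetCod}, 2009.

\bibitem{Wang} C.-C. Wang, ``Capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' arXiv:1010.2436, 2010.

\bibitem{GGT} M. Gatzianas, L. Georgiadis, and L. Tassiulas, ``Multiuser broadcast erasure channel with feedback -- capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013; arXiv:1009.1254.

\bibitem{Ovaisi} Z. Ovaisi \emph{et al.}, ``On erasure broadcast channels with hard deadlines,'' arXiv:1807.11623, 2018.

\bibitem{TE} L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol. 37, 1992.

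\bibitem{HN} L. Huang and M. J. Neely, ``Utility optimal scheduling in processing networks,'' \emph{Perform. Eval.}, vol. 68, 2011.

\bibitem{Blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol. 6, 1956.

\bibitem{SS} S. Shakkottai and A. L. Stolyar, ``Scheduling for multiple flows sharing a time-varying channel: The exponential rule,'' \emph{Amer. Math. Soc. Transl. Ser. 2}, vol. 207, 2002.

\bibitem{DZ} A. Dembo and O. Zeitouni, \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer, 1998.

\end{thebibliography}

\end{document}
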